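# Superiorized EM: A sharp step-size threshold for analytic optimization criteria

Claude

*Autonomous unpublished manuscript*

**Purpose:** To determine how much constraints-compatibility can be lost when the automatic superiorization procedure of Herman, Garduño, Davidi and Censor is applied to the expectation maximization (EM) algorithm of emission tomography, which their guarantee for nonexpansive algorithms does not cover.

**Methods:** The procedure is analyzed with iterates confined to the positive orthant, $N$ normalized gradient steps per iteration, and trial step sizes $ca^\ell$, where $c>0$ and $0<a<1$. Its search for an admissible step acts on a small pixel value like a greedy expansion in base $1/a$. We compare this action with the growth that EM gives to the pixel.

**Results:** Put
$$\Lambda=1+\frac{(2a-1)(1-a^N)}{(1-a)^2}.$$
If $a>1/2$, then for every $N$ and $c$ there are problems with a Gaussian prior for which an open set of initial points leads to the erasure of a pixel. The loss of log-likelihood per count can be arbitrarily near $\log\Lambda$. Conversely, take a connected problem (one that does not split into independent problems), a real-analytic criterion and any $c$ outside a countable set. For almost every initial point the loss per count is at most $\max\{0,\log\Lambda\}$, provided that the partial derivatives of the criterion are nonzero at the zero pixels of the limit. For $a\le1/2$ there is no loss, and the proviso can be weakened to a nonzero gradient at the limit.

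**Conclusions:** Under these assumptions, the guarantee of constraints-compatibility extends to EM, for almost every initial point, exactly when $a\le1/2$. Above this threshold the worst-case loss per count is exactly $\log\Lambda$.

## I. INTRODUCTION

Superiorization inserts small steering steps between the iterations of an algorithm, in order to improve a secondary criterion without giving up agreement with the data. Herman, Garduño, Davidi and Censor [1] made the construction automatic. They proved that agreement with the data is retained if the algorithm is boundedly convergent, its operator is nonexpansive and the proximity function is uniformly continuous. They left the finding of further sufficient conditions to future work.

The historical example by which they motivate the method lies outside this theorem. It is the EM algorithm [2], for which a special-purpose method had to be designed to incorporate a Gaussian prior [3]. They argue that superiorization would have made that effort unnecessary. But EM is not nonexpansive, and its iterates have to be kept positive.

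Superiorized EM has since been evaluated experimentally [4], and several convergence results are available. Luo and Zhou [5] impose at every step an inequality that involves the unknown limit. Jin, Censor and Jiang [6] treat scaled gradient methods, assuming strong convexity and that the scaled gradients differ from the gradients by a summable sequence. Helou, Zibetti and Miqueles [7] study relaxed variants. They point out that the scaling can vanish at a nonoptimal point, and they modify it. None of these results determines what the unmodified procedure of [1] does to EM.

It is easy to defeat EM by specially designed summable perturbations: divide one pixel by a large constant in every iteration. The question is whether an automatic procedure, which follows the gradient of a fixed prior and knows nothing of the data, does this by itself. We show that it does when $a>1/2$, and we find the exact extent of the damage under the assumptions stated in the abstract. The cause is the test by which the procedure keeps its iterates in the domain of the algorithm.

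For the upper bound we borrow the local-to-global scheme used to show that optimization methods avoid unstable fixed points [8–10]. In particular, the use of generic step sizes to control preimages of null sets is taken from Muşat and Boumal [9]. Their local arguments concern step sizes that are prescribed or that eventually become constant. Here the steps may depend on the iterates forever, so we replace the center-stable manifold theorem by a count of step sequences. The trapping mechanism is related to Rényi's greedy expansions [11] and to the stabilization of unstable systems by logarithmic quantizers [12].

Section II sets up the problem and states the results. Section III gives three examples, and Section IV discusses their scope. The proofs are in the Appendix.

## II. THE SUPERIORIZED EM ALGORITHM

### A. Problems, proximity function and the EM operator

A *problem* consists of a nonnegative matrix $A$ with $J\ge2$ columns and a nonnegative vector $b$ of counts. Detector $i$ *sees* pixel $j$ if $A_{ij}>0$. We assume that every detector with a positive count sees some pixel, and that every pixel is seen by such a detector. Join two pixels if they are both seen by a detector with a positive count. The problem is *connected* if the resulting graph is.

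Put $s_j=\sum_iA_{ij}$ and $B=\sum_ib_i$. From now on, sums over detectors run over those with $b_i>0$. On the open set $D$ on which $(Ax)_i>0$ for all these detectors, define
$$
Pr(x)=\sum_i b_i\log\frac{b_i}{(Ax)_i}+\langle s,x\rangle-B,
$$
$$
f_j(x)=\frac1{s_j}\sum_i\frac{A_{ij}b_i}{(Ax)_i},\qquad (\mathbf Px)_j=x_jf_j(x).
$$
The proximity function $Pr$ is the Kullback–Leibler distance between $b$ and $Ax$. Up to a constant, it is the negative log-likelihood. It is convex, and $\partial_jPr=s_j(1-f_j)$. We write $Pr^*$ for its minimum over nonnegative $x$.

The EM operator $\mathbf P$ maps $D$ into the hyperplane $X=\{x:\langle s,x\rangle=B\}$. Let $\Omega$ be the open positive orthant. From every point of $\Omega$, the unperturbed EM iterates converge to a minimizer of $Pr$ [13, 14].

The *$\varepsilon$-output* of a sequence is its first element at which $Pr\le\varepsilon$. For unperturbed EM it is defined whenever $\varepsilon>Pr^*$.

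### B. Superiorized version of the algorithm

Let the criterion $\phi:\mathbb R^J\to\mathbb R$ be twice continuously differentiable. As the nonascending vector we use
$$v(x)=-\nabla\phi(x)/\|\nabla\phi(x)\|,$$
with $v(x)=0$ at critical points. The trial step sizes are $\gamma_\ell=ca^\ell$. With the domain $\Delta$ of [1] equal to $\Omega$, the procedure is as follows.

Start from $x^0\in\Omega$ and $\ell=-1$. For $k=0,1,\dots$:

1. Set $x^{k,0}=x^k$.
2. For $n=0,\dots,N-1$, increase $\ell$ by one, repeatedly, until $z=x^{k,n}+\gamma_\ell v(x^{k,n})$ satisfies both $z\in\Omega$ and $\phi(z)\le\phi(x^k)$. Then set $x^{k,n+1}=z$.
3. Set $z^k=x^{k,N}$ and $x^{k+1}=\mathbf Pz^k$.

We call an execution of this procedure a *run*. Its accepted step sizes are denoted by $t_0,t_1,\dots$. For $m=kN+n$ with $0\le n<N$, the step $t_m$ is taken from the point $w^m=x^{k,n}$.

The counter $\ell$ is never reset. Consequently either $t_m=at_{m-1}$, or $t_m<at_{m-1}$ and the step $t_m/a$ was tried at $w^m$ and rejected.

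### C. Fixed points and growth factors

A *fixed point* is a nonnegative $y\in D$ with $\mathbf Py=y$. At such a point $f_j(y)=1$ whenever $y_j>0$. Its *growth factor* is
$$\lambda(y)=\max_jf_j(y)\ge1.$$
By the Kuhn–Tucker conditions, $y$ minimizes $Pr$ if and only if $\lambda(y)=1$. Otherwise $y$ has a zero pixel that EM would make grow if it were slightly positive.

Lemma 1 of the Appendix shows that every run converges to a fixed point $y$, and that
$$
\frac{Pr(y)-Pr^*}{B}\le\log\lambda(y).\tag{1}
$$
We call the left-hand side the *loss per count*. Our task is to find which growth factors can occur at the limit.

### D. Trapping by the step-size search

For $\lambda>1$ and $0\le n<N$, define
$$
H_n(\lambda)=\sum_{p=0}^\infty a^p\lambda^{-\lfloor (n+p)/N\rfloor}.
$$
These numbers decrease with $n$ and with $\lambda$, and they satisfy
$$
H_n=1+aH_{n+1}\quad(n<N-1),\qquad H_{N-1}=1+\frac{aH_0}{\lambda}.\tag{2}
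$$
Summing the series gives
$$
H_{N-1}(\lambda)=1+\frac{a(1-a^N)}{(1-a)(\lambda-a^N)}.
$$
It follows that
$$
aH_{N-1}(\lambda)>1\iff\lambda<\Lambda,\qquad aH_{N-1}(\lambda)<1\iff\lambda>\Lambda,\tag{3}
$$
where
$$
\Lambda=a^N+\frac{a^2(1-a^N)}{(1-a)^2}=1+\frac{(2a-1)(1-a^N)}{(1-a)^2}.
$$
Note that $\Lambda>1$ exactly when $a>1/2$. For $N=1$ we have $\Lambda=a/(1-a)$.

To interpret these formulas, consider a pixel that the steering lowers at unit speed and that EM multiplies by $\lambda$. Starting with a step $t$ at position $n$ of an iteration, the remaining steps can exhaust a value of at most $H_nt$. On the other hand, if the step $t/a$ has just been rejected for making the pixel nonpositive, then the value is at most $t/a$. When $\lambda<\Lambda$, a rejection therefore always leaves the pixel within reach of the remaining steps.

Our first result, Theorem 1 of the Appendix, makes this rigorous. **Let $y$ be a fixed point with a zero pixel $j$ for which $1<f_j(y)<\Lambda$ and $\partial_j\phi(y)>0$. Suppose that any other zero pixel $i$ has $f_i(y)\le1$ and $\partial_i\phi(y)<0$. Then every run that starts near enough to $y$ erases pixel $j$, and its proximity values converge to $Pr(y)>Pr^*$.** No analyticity, connectedness or restriction on $c$ is needed.

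### E. The matching upper bound

When $\lambda>\Lambda$, a rejection can leave the pixel out of reach. We prove that escape then occurs almost surely, even if several pixels take part in the rejections.

The precise result is Theorem 2 of the Appendix. **For a connected problem, a real-analytic $\phi$, all but countably many $c$ and almost every initial point, the limit $y$ has the following properties:**

- **If $\nabla\phi(y)\ne0$, then $\lambda(y)\le\max\{1,(a/(1-a))^N\}$.**
- **If $\partial_j\phi(y)\neq0$ at every zero pixel $j$ of $y$, then $\lambda(y)\le\max\{1,\Lambda\}$.**

In particular, under these assumptions, let $a\le1/2$ and let $\phi$ have no critical point on the boundary of $\Omega$, except possibly the origin. Then almost every run converges to a maximum likelihood image, so its $\varepsilon$-output is defined for all $\varepsilon>Pr^*$. This covers every positive definite Gaussian prior whose mean is zero or strictly positive.

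For $a>1/2$, the second property and (1) bound the loss per count by $\log\Lambda$. We next show that this constant cannot be lowered.

## III. ILLUSTRATIVE EXAMPLES

### A. Approaching the worst-case loss

Let $a>1/2$, let $N$ and $c$ be arbitrary, and choose $\lambda\in(1,\Lambda)$. Take
$$
A=\begin{pmatrix}1&1/\lambda\\0&1-1/\lambda\end{pmatrix},\qquad b=\begin{pmatrix}B\\0\end{pmatrix},\qquad\phi(x)=x_1^2+x_1x_2+x_2^2.
$$
The problem is connected, $\phi$ is a positive definite Gaussian prior, and $(B,0)$ fits the data exactly. The point $y=(0,B)$ is fixed, with
$$f_1(y)=\lambda,\qquad\partial_1\phi(y)=B>0,\qquad Pr(y)=B\log\lambda.$$
By Theorem 1, all runs that start near $y$ converge to it, since it is the only fixed point with $x_1=0$. All of the activity ends up in the wrong pixel, and the loss per count is $\log\lambda$. Letting $\lambda$ increase to $\Lambda$ proves sharpness.

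The failure persists under small changes of $A$ and $b$. Indeed, $(0,B/s_2)$ remains a fixed point, and the inequalities required by Theorem 1 are strict.

### B. Erasure from a uniform initial image

We now use a smoothing prior, a uniform initial image, and the values $c=1$, $a=0.99995$, $N=20$ that were used for x-ray CT in [1]. For these values $\Lambda\approx4\times10^5$. Let
$$
A=\begin{pmatrix}1&1&0\\0&1&0\\0&1&1\end{pmatrix},\qquad b=\begin{pmatrix}10\\1\\1001\end{pmatrix},\qquad\phi(x)=(x_1-2x_2+x_3)^2.
$$
Unperturbed EM converges to the unique exact solution $(9,1,1000)$.

At a uniform image $v=0$, so $x^1=(5,\,506.5/3,\,500.5)$. Every later iterate also satisfies
$$x_1<10,\qquad x_2\ge1/3,\qquad x_1+3x_2+x_3=1012.$$

Suppose that $x^k_3\ge500$, as is true for $k=1$. Then $x_2^k<171$. As long as $x_1-2x_2+x_3>0$, the steering direction is $(-1,2,-1)/\sqrt6$. Since $x_1$ must remain positive, the steering in one iteration lowers $x_3$ by less than 10 and raises $x_2$ by less than 20. Hence $x_1-2x_2+x_3$ stays above 108, and a trial step can be rejected only for making $x_1$ nonpositive. Furthermore,
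$$x_3^{k+1}\ge1001\cdot490/681>500,\qquad f_1(z^k)\le30.$$
By induction, this description applies to every $k\ge1$.

We apply Lemma 2 of the Appendix with $u_m=\sqrt6\,w_1^m$, $\lambda=30$, $\eta=0$ and $m_0=20$. Here $20<H_0(30)<21$ and $t_{20}=a^{20}$, so $u_{20}=5\sqrt6<H_0t_{20}$. The lemma gives
$$
x_1^k<8.6\,a^{20k}\qquad(k\ge1).
$$
The limit is therefore the fixed point $(0,\,5.5,\,995.5)$, at which $Pr\approx4.27$. No iterate equals the exact solution, so the $\varepsilon$-output is undefined for all sufficiently small $\varepsilon>0$.

### C. Nonexpansiveness cannot be relaxed to a Lipschitz bound near one

The same mechanism limits the general theorem of [1]. Let $a>1/2$, $c=1$ and $1<\lambda<\Lambda$. On $\Omega=\Delta=(0,1]$, put
$$
\mathbf Pu=\frac{\lambda u}{1+(\lambda-1)u},\qquad Pr(u)=1-u,\qquad\phi(u)=u.
$$
All unperturbed sequences converge to 1, and $Pr$ is uniformly continuous. The operator has Lipschitz constant $\lambda$, which can be as near to one as we wish.

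The first trial step is always rejected, so $w^0\le t_0/a\le H_0(\lambda)t_0$. Since $\mathbf Pu\le\lambda u$, Lemma 2 applies with $\eta=0$. Thus *every* superiorized sequence converges to 0, and its proximity values converge to their supremum.

## IV. DISCUSSION AND CONCLUSIONS

Rejecting a step that would leave the domain looks like a harmless safeguard. For $a>1/2$, however, the rejections provide enough feedback to hold EM at a point that it would otherwise leave. Under the assumptions of Theorem 2 they almost surely cannot do so for $a\le1/2$. The safe range has its own price, since the total length of all steering steps is then at most $2c$.

A user who wants $a$ near one can add the acceptance condition $z_j>(1-\delta_k)x_j^k$ for all $j$, where $0<\delta_k<1$ and $\delta_k\to0$. Lemma 1 still applies. A pixel with $f_j(y)>1$ at the limit would eventually grow geometrically, which is impossible. With this change, every run therefore converges to a maximum likelihood image.

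Our results assume exact arithmetic and a counter that is never reset. They do not cover nondifferentiable criteria such as total variation, or limits at which $\nabla\phi$ vanishes. For $N\ge2$ and $a>1/2$, if a partial derivative of $\phi$ vanishes at a zero pixel of the limit, we obtain only the first bound of Theorem 2. We also make no claim about how often erasure occurs with clinical data.

## APPENDIX

Throughout, "null" means of Lebesgue measure zero, and $X_0=\{x:\langle s,x\rangle=0\}$.

### Convergence to a fixed point

For $u\ge0$ and $z\in\Omega$, let
$$K(u,z)=\sum_js_j\bigl(u_j\log(u_j/z_j)-u_j+z_j\bigr)\ \ge\ \sum_js_j\bigl(\sqrt{u_j}-\sqrt{z_j}\bigr)^2.$$
For a fixed point $y$, the function $K(y,\cdot)$ is Lipschitz near $y$ in $\Omega$, and $K(y,z)\to0$ if and only if $z\to y$. We use two classical inequalities [13, 14]:
$$
Pr(z)-Pr(\mathbf Pz)\ge K(\mathbf Pz,z),\tag{4}
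$$
$$
K(y,z)-K(y,\mathbf Pz)\ge Pr(z)-Pr(y).\tag{5}
$$

Both follow from Jensen's inequality. For (4), put $p_{ij}=A_{ij}z_j/(Az)_i$. Then
$$\log\frac{(A\mathbf Pz)_i}{(Az)_i}\ge\sum_jp_{ij}\log f_j(z),$$
and we multiply by $b_i$ and sum. For (5), if $y_j>0$ then the weights $A_{ij}b_i/(s_j(Ay)_i)$ add up to one, so
$$\log f_j(z)\ge\sum_i\frac{A_{ij}b_i}{s_j(Ay)_i}\log\frac{(Ay)_i}{(Az)_i}.$$
We multiply by $s_jy_j$ and sum.

**Lemma 1.** *Every run converges to a fixed point $y$, and (1) holds.*

**Proof.** Let $\kappa$ be the least positive value of $A_{ij}/s_j$. Then $(A\mathbf Pz)_i\ge\kappa b_i$ for $z\in\Omega$, and $\mathbf Pz\in X$. Hence the iterates $x^k$, $k\ge1$, lie in a compact subset of $D$.

Since $\|z^k-x^k\|=O(a^k)$, inequality (4) gives
$$Pr(x^{k+1})\le Pr(x^k)-K(x^{k+1},z^k)+O(a^k).$$
It follows that $Pr(x^k)$ has a limit $p$, that $Pr(z^k)\ge p-O(a^k)$, and that $x^{k+1}-z^k\to0$. Any cluster point $y$ is therefore a fixed point with $Pr(y)=p$.

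By (5), for large $k$ and as long as $K(y,x^k)$ is small,
$$K(y,x^{k+1})\le K(y,x^k)+O(a^k).$$
Starting this estimate far along a subsequence that converges to $y$ shows that $K(y,x^k)\to0$.

The bound (1) is of the type given by Cover [15]. A minimizer $x^*$ is optimal along its ray, so it lies in $X$. By Jensen's inequality,
$$
\frac{Pr(y)-Pr^*}B=\sum_i\frac{b_i}B\log\frac{(Ax^*)_i}{(Ay)_i}\le\log\sum_j\frac{s_jx_j^*}{B}f_j(y)\le\log\lambda(y).\qquad\square
$$

We also record what can cause a rejection near a fixed point $y$ with $\nabla\phi(y)\ne0$. There is a $\tau>0$ such that, for $x$ near $y$ and $t\le\tau$, we have $\phi(x+tv(x))\le\phi(x)$ and the pixels that are positive in $y$ remain positive. Since always $\phi(x^{k,n})\le\phi(x^k)$, we obtain:

**(R)** *At a point $x$ near $y$, a trial step $t\le\tau$ is rejected only if $x_i\le-tv_i(x)$ for some $i$ with $y_i=0$.*

### Conditions for trapping

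In what follows, congruences are modulo $N$, and the subscript of $H$ is reduced modulo $N$.

**Lemma 2.** *Let $\lambda>1$, $\eta\ge0$ and $1+\eta\le aH_{N-1}(\lambda)$. Suppose that, for $m_0<m\le m_1$:*

1. *$u_m\le u_{m-1}-t_{m-1}$ if $m\not\equiv0$, and $u_m\le\lambda(u_{m-1}-t_{m-1})$ if $m\equiv0$;*
2. *either $t_m=at_{m-1}$ or $u_m\le(1+\eta)t_m/a$.*

*If $u_m\le H_m(\lambda)t_m$ holds for $m=m_0$, then it holds for $m_0\le m\le m_1$.*

**Proof.** We use induction. If $u_m\le(1+\eta)t_m/a$, then $u_m\le H_{N-1}t_m\le H_mt_m$. Otherwise $t_m=at_{m-1}$. By the induction hypothesis, $u_{m-1}-t_{m-1}\le(H_{m-1}-1)t_m/a$, and the claim follows from condition 1 and (2). $\square$

**Theorem 1.** *Let $y$ be a fixed point and $j$ a pixel with*
$$y_j=0,\qquad 1<f_j(y)<\Lambda,\qquad\partial_j\phi(y)>0.$$
*Assume that $f_i(y)\le1$ and $\partial_i\phi(y)<0$ for every other $i$ with $y_i=0$. Then, for every $\varepsilon<Pr(y)$, all runs that start sufficiently near $y$ have no $\varepsilon$-output and converge to a fixed point $y'$ with $y'_j=0$ and $Pr(y')=Pr(y)>Pr^*$.*

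**Proof.** Choose $\lambda\in(f_j(y),\Lambda)$. By (3), we can choose $\eta>0$ with $1+\eta\le aH_{N-1}(\lambda)$. Take a closed ball $U\subset D$ about $y$, and an $\omega>0$, such that (R) applies on $U$ and, throughout $U$:

- $Pr>\varepsilon$ and $f_j\le\lambda$;
- $\omega\le-v_j\le(1+\eta)\omega$;
- $v_i>0$ for the other zero pixels of $y$;
- $x_i\ge y_i/2$ for the positive pixels of $y$.

In $U$, a trial step of size at most $\tau$ can thus be rejected only on account of pixel $j$.

Put $u_m=w_j^m/\omega$. Positivity forces $t_0<u_0$, so
$$\sum_mt_m\le\frac{u_0}{1-a}.\tag{6}$$
If $x^0$ is so near $y$ that $u_0\le\min\{c,a\tau\}$, then $t_0/a$ was tried and rejected on account of pixel $j$. Hence $u_0\le(1+\eta)t_0/a\le H_0t_0$. As long as the run remains in $U$, Lemma 2 gives
$$w_j^m\le\omega H_0t_m.\tag{7}$$

We show that it does remain there. Choose $\delta>0$ so that $K(y,x)\le\delta$ places $x$ in the ball with the same center as $U$ and half its radius. By (6), we may assume that all steps are smaller than that half radius. A steering step from such a point stays in $U$ and increases $K(y,\cdot)$ by at most a constant times $t_m$.

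For the EM steps, convexity and the hypotheses on $y$ give
$$
Pr(z)\ge Pr(y)-s_j\bigl(f_j(y)-1\bigr)z_j\qquad(z\ge0,\ z\in D).\tag{8}
$$
By (5), (7) and (8), the EM step applied to $z^k$ increases $K(y,\cdot)$ by at most a constant times $t_{kN+N-1}$. Up to any first violation of $K(y,\cdot)\le\delta$, we therefore have
$$K(y,\cdot)\le K(y,x^0)+C\sum_mt_m,$$
with $C$ independent of $x^0$. By (6), the right-hand side is less than $\delta$ if $x^0$ is near enough to $y$. So no violation occurs.

The run thus stays in $U$ and has no $\varepsilon$-output. Its limit $y'$ has $y_j'=0$ by (7), and then $Pr(y')\ge Pr(y)$ by (8). Every zero pixel of $y'$ is a zero pixel of $y$, so $\langle\nabla Pr(y'),y-y'\rangle=0$. Convexity now gives $Pr(y)\ge Pr(y')$. Finally, $Pr(y)>Pr^*$ because $f_j(y)>1$. $\square$

### Conditions for almost sure escape

**Theorem 2.** *Let the problem be connected, let $\phi$ be real analytic on $\mathbb R^J$, and fix $a\in(0,1)$ and $N\ge1$. For all but countably many $c>0$, and for almost every $x^0\in\Omega$, the limit $y$ of the run satisfies:*

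*(a) if $\nabla\phi(y)\ne0$, then $\lambda(y)\le\max\{1,(a/(1-a))^N\}$;*

*(b) if $\partial_j\phi(y)\ne0$ for every $j$ with $y_j=0$, then $\lambda(y)\le\max\{1,\Lambda\}$.*

The proof uses three lemmas. The first shows that two runs which stay near an unstable fixed point and share many step sizes must have started close together.

**Lemma 3.** *Let $y$ be a fixed point with $\nabla\phi(y)\ne0$, and let $1<\mu<\lambda(y)$. There are a neighborhood $U$ of $y$, constants $\tau,C>0$ and a nonzero subspace $E\subset X_0$ with the following property. Suppose that two runs, with steps at most $\tau$, have all their iterates $x^k,\tilde x^k$ in $U\cap X$, and that $x^0-\tilde x^0\in E$. If their first $kN$ steps agree and all later steps of both are at most $h$, then*
$$\|x^0-\tilde x^0\|\le C\mu^{-k}h.$$

**Proof.** Choose $j$ with $f_j(y)=\lambda(y)>1$. Then $y_j=0$, and the $j$th row of the Jacobian $\mathbf P'(y)$ is $\lambda(y)$ times the $j$th coordinate vector. So $\lambda(y)$ is an eigenvalue. The range of $\mathbf P'(y)$ lies in $X_0$, and hence its restriction $M$ to $X_0$ has spectral radius $\rho\ge\lambda(y)$.

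Write $X_0=E\oplus E'$, where $E$ is the invariant subspace belonging to the eigenvalues of modulus $\rho$, and $E'$ belongs to the others. Increasing $\mu$ within $(1,\rho)$ only strengthens the claim. We may therefore assume that, for suitable norms and some $\sigma>0$,
$$|Md|\ge(\mu+2\sigma)|d|\ \text{ on }E,\qquad|Md|\le(\mu-2\sigma)|d|\ \text{ on }E'.$$
On $X_0$ use the norm $|d|=\max\{|d_E|,|d_{E'}|\}$.

Put $d^p=x^p-\tilde x^p$ and write $d^{p+1}=Md^p+e^p$. Near $y$, the operator $\mathbf P$ is continuously differentiable and $v$ is Lipschitz. For fixed steps, the displacement caused by the steering thus has Lipschitz constant $O(\tau)$. Taking $U$ and $\tau$ small, we get
$$|e^p|\le\sigma|d^p|\quad(p<k),\qquad|e^p|\le\sigma|d^p|+C_1h\quad(p\ge k).$$

If $|d_E^p|=|d^p|$ and $|e^p|\le2\sigma|d^p|$, then
$$|d^{p+1}_E|\ge\mu|d^p|\ge|d^{p+1}_{E'}|.$$
It follows that $|d^k_E|=|d^k|\ge\mu^k|d^0|$. If $\sigma|d^k|>C_1h$, this growth would continue forever, which is impossible in the bounded set $U$. Hence $|d^0|\le C_1\mu^{-k}h/\sigma$. $\square$

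**Lemma 4.** *Let $y$ be a fixed point that violates (a) or (b). There is an open neighborhood $U$ of $y$ such that, for all sufficiently large $\ell$, the following set is null in $X$: the set $W_\ell$ of points of $X\cap\Omega$ from which the run with first trial step $\gamma_\ell$ has all its iterates in $U$.*

**Proof.** In either case $\lambda(y)>1$ and $\nabla\phi(y)\ne0$, so Lemma 3 is available. The set $W_\ell$ is Borel. By Fubini's theorem, it suffices to cover its intersection with each translate of $E$ by countably many sets of arbitrarily small total diameter.

Fix a translate and group its points in $W_\ell$ according to their *history* $(t_0,\dots,t_{kN-1})$. Put $t_{-1}=\gamma_\ell/a$.

*Suppose that (a) is violated.* Choose $\mu$ with
$$\max\{1,(a/(1-a))^N\}<\mu<\lambda(y).$$
Given $t_{m-1}$, the possible values of $t_m$ add up to at most $t_{m-1}a/(1-a)$. Applying Lemma 3 to each group with $h=t_{kN-1}$, we find that the total diameter is at most
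$$Ct_{-1}\mu^{-k}\bigl(a/(1-a)\bigr)^{kN}.$$
This tends to zero as $k\to\infty$.

*Suppose that (b) is violated.* Put $\lambda=\lambda(y)$ and $H=H_{N-1}(\lambda)$. By (3), $aH<1$, and so
$$\theta=\frac{H-1}{(1-a)H}<1.$$
Choose $\eta>0$ and $\mu\in(1,\lambda)$ such that, with $\lambda'=\lambda+\eta$,
$$
\chi:=\lambda'\theta\Bigl(1+\frac\eta{1-a}\Bigr)^{N-1}<\mu.\tag{9}
$$
Take $U$ small and $\ell$ large, so that (R) and the following statements hold at all points visited by the runs under consideration, including the intermediate ones. Every $f_i$ is at most $\lambda'$. For every zero pixel $i$ of $y$, the sign of $v_i$ is constant and $\omega_i\le|v_i|\le(1+\eta)\omega_i$, for some constant $\omega_i>0$.

Along such a run, define the discounted sum of the remaining steps,
$$
V_m=\sum_{p\ge m}t_p\,(\lambda')^{-(\lfloor p/N\rfloor-\lfloor m/N\rfloor)}.
$$
Then $V_{m+1}=V_m-t_m$ if $m\not\equiv N-1$, and $V_{m+1}=\lambda'(V_m-t_m)$ if $m\equiv N-1$.

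Consider a zero pixel $i$ of $y$ with $v_i<0$. Step $p$ lowers it by at least $\omega_it_p$, and each EM step multiplies it by at most $\lambda'$. Since it stays positive forever, $w_i^m\ge\omega_iV_m$.

If $t_m<at_{m-1}$, then $t_m/a$ was rejected. By (R), $w_i^m\le(1+\eta)\omega_it_m/a$ for one such pixel, and hence $V_m\le(1+\eta)t_m/a$. Also, if $m\equiv N-1$, then $V_m\le Ht_m$, because $t_{m+p}\le a^pt_m$ and $\lambda'\ge\lambda$. In all cases, therefore, $V_m\le r_mt_m$, where
$$
r_m=\begin{cases}H,&m\equiv N-1,\\ \infty,&m\not\equiv N-1\text{ and }t_m=at_{m-1},\\ (1+\eta)/a,&m\not\equiv N-1\text{ and }t_m<at_{m-1}.\end{cases}
$$

We now construct bounds $h_m$ that depend only on $t_0,\dots,t_{m-1}$. Put $h_0=\gamma_\ell/(1-a)$ and
$$
q_m=\min\{h_m,r_mt_m\}-t_m,\qquad h_{m+1}=\begin{cases}q_m,&m\not\equiv N-1,\\ \lambda'q_m,&m\equiv N-1.\end{cases}
$$
By induction, $t_m<V_m\le h_m$ along every run under consideration. In particular, $q_m$ is the length of $(t_m,r_mt_m]\cap(0,h_m]$.

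Fix $t_0,\dots,t_{m-1}$ and sum $q_m$ over the values of $t_m$ that occur. There are two cases.

- *Case $m\not\equiv N-1$.* The interval $(at_{m-1},\infty)$ and the intervals $(t,t/a]$ belonging to the smaller possible steps $t$ are disjoint. Together they contribute at most $h_m$. An additional piece $(t/a,(1+\eta)t/a]$ contributes only if $t/a<h_m$, and such pieces have total length at most $\eta h_m/(1-a)$. The sum is thus at most $(1+\eta/(1-a))h_m$.

- *Case $m\equiv N-1$.* Let $t$ range over all numbers $ca^p$, $p\in\mathbb Z$. The intervals $(t,Ht]$ are disjoint. The fraction of $(0,h]$ that they cover increases while $h$ is inside one of them and decreases in the gaps. It is therefore largest at the points $h=Ht$, where it equals $\theta$. The sum is thus at most $\theta h_m$.

Multiplying these bounds, we see that the sum of $h_{kN}$ over all histories that occur is at most $\chi^kh_0$. In each group, all later steps are at most $h_{kN}$. By Lemma 3, the total diameter is at most $Ch_0(\chi/\mu)^k$, which tends to zero by (9). $\square$

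It remains to show that the earlier iterations cannot send a set of positive measure into one of these null sets.

**Lemma 5.** *Under the assumptions of Theorem 2, the following holds for all but countably many $c$. For every value of the counter, the preimage under one iteration of a null subset of $X$ is null in $\mathbb R^J$, and its intersection with $X$ is null in $X$.*

**Proof.** For $z\in\Omega$, with $p_{ij}=A_{ij}z_j/(Az)_i$, we have
$$
s_jz_l\,\partial_l(\mathbf Pz)_j=\sum_ib_i\,(p_{ij}\delta_{jl}-p_{ij}p_{il}).
$$
The right-hand side is a positive combination of covariance matrices. Its kernel consists of the vectors that are constant on the pixels seen by each detector with a positive count. By connectedness, these are the constant vectors. Hence the kernel of $\mathbf P'(z)$ is spanned by $z$, and its range is $X_0$.

Fix $0\le n\le N$ and indices $\ell_1<\dots<\ell_n$. Put
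$$z_0=x,\qquad z_p=z_{p-1}+ca^{\ell_p}v(z_{p-1}),\qquad G(x,c)=z_n.$$
Let $O$ be the open set of pairs $(x,c)\in\Omega\times(0,\infty)$ for which $z_0,\dots,z_{n-1}$ are not critical points of $\phi$ and $z_n\in\Omega$. Once the steering reaches a critical point, it does not move again in that iteration. So at every point, an iteration agrees with one of the countably many maps $\mathbf P\circ G$.

Let $e_1,\dots,e_{J-1}$ be a basis of $X_0$. With $G_x$ the Jacobian with respect to $x$, define the analytic function
$$
\Gamma(x,c)=\det\bigl[G_xe_1,\dots,G_xe_{J-1},\,G\bigr]\quad\text{on }O.
$$
Where $\Gamma\ne0$, the derivative of $\mathbf P\circ G$ maps $X_0$ onto $X_0$.

We claim that, for fixed $x$, the zeros of $\Gamma(x,\cdot)$ are isolated. For $n=0$ there are none, since $x\notin X_0$. Let $n\ge1$, and suppose to the contrary that $\Gamma(x,\cdot)$ vanishes on an interval $I$.

We continue each $z_p(c)$ analytically from $I$ to all real $c$, by induction on $p$. If $z_{p-1}$ has been continued, then $g(c)=\nabla\phi(z_{p-1}(c))$ is analytic on $\mathbb R$. The zeros of $\|g\|^2$ have even order, so this function has an analytic square root $r$ on $\mathbb R$ that is positive on $I$. The quotient $g/r$ is bounded and therefore extends analytically across the zeros. Thus $z_p=z_{p-1}-ca^{\ell_p}g/r$ is the required continuation.

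The Jacobian of the $p$th step is
$$
\mathrm{Id}-\frac{ca^{\ell_p}}r\Bigl(\mathrm{Id}-\frac{gg^{\mathsf T}}{r^2}\Bigr)\nabla^2\phi(z_{p-1}),
$$
which is meromorphic in $c$. So $\Gamma(x,\cdot)$ continues to a meromorphic function on $\mathbb R$, and this function must vanish identically. But at $c=0$ every $z_p$ equals $x$, every $r$ is nonzero, and every Jacobian is the identity. The value there is $\det[e_1,\dots,e_{J-1},x]\ne0$. This contradiction proves the claim.

Take a countable dense set $Q\subset\Omega$ such that $Q\cap X$ is dense in $\Omega\cap X$. Exclude every $c$ for which $\Gamma(x,c)=0$ for some $x\in Q$ and some choice of indices. By the claim, only countably many values are excluded.

For any other $c$, the analytic function $\Gamma(\cdot,c)$ is nonzero on a dense subset of its domain, both in $\mathbb R^J$ and in $X$. Its zero set is therefore null in both. Outside that zero set, $\mathbf P\circ G$ and its restriction to $X$ are submersions into $X$, and preimages of null sets under submersions are null. $\square$

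**Proof of Theorem 2.** Fix $c$ as in Lemma 5. Each fixed point that violates (a) or (b) has a neighborhood $U$ given by Lemma 4. By Lindelöf's theorem, countably many of these neighborhoods cover all such points.

If a run converges to such a point, then its iterates eventually stay in one of the chosen neighborhoods, while its counter tends to infinity. Hence some $x^k$ with $k\ge1$ belongs to one of countably many null sets $W_\ell$. Applying Lemma 5 $k$ times, and taking the countable union over $k$ and over the possible values of the counter, shows that the initial points of all such runs form a null set. $\square$

## REFERENCES

1. G. T. Herman, E. Garduño, R. Davidi and Y. Censor, "Superiorization: An optimization heuristic for medical physics," Med. Phys. **39**, 5532–5546 (2012).
2. L. A. Shepp and Y. Vardi, "Maximum likelihood reconstruction for emission tomography," IEEE Trans. Med. Imaging **1**, 113–122 (1982).
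3. E. Levitan and G. T. Herman, "A maximum a posteriori probability expectation maximization algorithm for image reconstruction in emission tomography," IEEE Trans. Med. Imaging **6**, 185–192 (1987).
4. E. Garduño and G. T. Herman, "Superiorization of the ML-EM algorithm," IEEE Trans. Nucl. Sci. **61**, 162–172 (2014).
5. S. Luo and T. Zhou, "Superiorization of EM algorithm and its application in single-photon emission computed tomography (SPECT)," arXiv:1209.6116.
6. W. Jin, Y. Censor and M. Jiang, "Bounded perturbation resilience of projected scaled gradient methods," arXiv:1507.07302.
7. E. S. Helou, M. V. W. Zibetti and E. X. Miqueles, "Superiorization of incremental optimization algorithms for statistical tomographic image reconstruction," arXiv:1608.04952.
8. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, "First-order methods almost always avoid strict saddle points," Math. Program. **176**, 311–337 (2019).
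9. A.-A. Muşat and N. Boumal, "Gradient descent avoids strict saddles with a simple line-search method too," arXiv:2507.13804.
10. A.-A. Muşat and N. Boumal, "A non-autonomous center-stable set theorem for saddle avoidance in optimization," arXiv:2603.02782.
11. A. Rényi, "Representations for real numbers and their ergodic properties," Acta Math. Acad. Sci. Hungar. **8**, 477–493 (1957).
12. N. Elia and S. K. Mitter, "Stabilization of linear systems with limited information," IEEE Trans. Automat. Control **46**, 1384–1400 (2001).
13. Y. Vardi, L. A. Shepp and L. Kaufman, "A statistical model for positron emission tomography," J. Amer. Statist. Assoc. **80**, 8–20 (1985).
14. I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," Statistics & Decisions, Suppl. **1**, 205–237 (1984).
15. T. M. Cover, "An algorithm for maximizing expected log investment return," IEEE Trans. Inform. Theory **30**, 369–373 (1984).
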